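# An interior-point method for the Cartesian $P_*(\kappa)$-linear complementarity problem with an iteration bound governed by the rank of the operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The published iteration bounds for the Cartesian $P_*(\kappa)$-linear complementarity problem over a symmetric cone grow at least like $\sqrt r$, where $r$ is the rank of the cone. We show that $r$ can be replaced by the rank $\rho$ of the linear operator, for every $\kappa\ge0$. Given $\kappa$ and a strictly feasible point, our method needs $O((1+\kappa)\sqrt\nu)$ iterations per digit of accuracy, after a logarithmic number of start-up digits. Here $\nu$ is the parameter of any logarithmically homogeneous self-concordant barrier for a section of the cone of dimension at most $2\rho+1$. The barrier need not respect the Cartesian structure. An iteration uses approximate derivatives of the barrier and its conjugate, and at most two Cholesky factorizations. Known barriers give $\nu\le\min\{r,2\rho+1\}$, and an explicit one gives $\nu=O((\rho+1)\log^2 2n)$ in dimension $n$. The gain is for $\rho\ll r$, and the dependence on $\kappa$ remains linear.

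**Key words:** Linear complementarity problem, Cartesian $P_*(\kappa)$-property, symmetric cone, Lee–Sidford barrier, polynomial complexity.

## 1 Introduction

Consider Euclidean Jordan algebras $\mathcal J_1,\dots,\mathcal J_N$ with cones of squares $\mathcal K_1,\dots,\mathcal K_N$. Write $\mathcal J$ and $\mathcal K$ for their products, $n$ for the dimension of $\mathcal J$, and $r$ for its rank. Given a linear operator $\mathcal A$ on $\mathcal J$ and $q\in\mathcal J$, the symmetric cone linear complementarity problem (SCLCP) asks for

$$x\in\mathcal K,\qquad s=\mathcal Ax+q\in\mathcal K,\qquad \langle x,s\rangle=0 .$$

A pair satisfying the first two conditions and $\langle x,s\rangle\le\epsilon$ is an *$\epsilon$-solution*. Throughout, $\mathcal A$ has the *Cartesian $P_*(\kappa)$-property*. With $t_+=\max\{t,0\}$, this property reads

$$-\langle u,\mathcal Au\rangle\le4\kappa\sum_{j=1}^N\big\langle u^{(j)},(\mathcal Au)^{(j)}\big\rangle_+\qquad(u\in\mathcal J).\tag{1}$$

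Kojima *et al.* [13] introduced this class for the nonnegative orthant. Faybusovich [7] treated monotone problems ($\kappa=0$) over symmetric cones, and Luo and Xiu [15] treated general $\kappa$. Wang and Lesaja [22] and Kheirfam [12] gave full Nesterov–Todd step methods with the bound

$$O\Big((1+\kappa)\sqrt r\,\log\frac{r\mu^0}{\epsilon}\Big)\tag{2}$$

for a start near the $\mu^0$-center. Recent progress concerns the dependence on $\kappa$ over the orthant, where $r=n$. E.-Nagy and Végh [5] optimized $\kappa$ by rescaling. Ma, Végh and Vladu [16] showed that $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ iterations halve the gap. Gordon [9] used low-rank structure in monotone problems to make each iteration cheaper, with the same number of iterations.

In convex optimization the factor $\sqrt r$ can be avoided. Every $m$-dimensional convex body has a barrier with parameter $O(m)$ [18]. Computable barriers with nearly this parameter are due to Lee and Sidford [14] for polyhedra and to Song and Zhang [20] for spectrahedra. These barriers apply to monotone problems, whose gap is convex. For $\kappa>0$ there is an obstacle. The analyses above rely on the invariance of (1) under scaling by a *block-diagonal* barrier Hessian, whereas the barriers with small parameter couple the blocks.

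This paper gives a method that works with such barriers. Let $\rho=\operatorname{rank}\mathcal A$. Given $\kappa$ and any strictly feasible $(x^0,s^0)$, the method reduces the gap to $\epsilon\le\langle x^0,s^0\rangle$ in

$$O\Big((1+\kappa)\sqrt\nu\,\log\frac{2(1+\kappa)\,\nu\,\chi\,\langle x^0,s^0\rangle}{\epsilon}\Big)\tag{3}$$

iterations. The number $\chi$ measures the centrality of the start, and is at most $5r$ for the starts allowed in [12]. The number $\nu$ is the parameter of a barrier for a section of $\mathcal K$ of dimension at most $2\rho+1$.

Consequently, for small $\epsilon$, the factor $\sqrt r$ in (2) becomes $\sqrt{\min\{r,2\rho+1\}}$ when barrier evaluations are counted at unit cost. With the explicit barrier of [20] it becomes $O(\sqrt{\rho+1}\,\log 2n)$. On the orthant, up to logarithmic factors, this is below both terms of [16] when $\rho\ll n$ and $(1+\kappa)\rho\ll n^{9/4}$. We do not improve the exponent of $\kappa$, and for $\rho\ge r/2$ we only recover the order of (2).

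Operators of low rank arise as follows. Let $\mathcal A_0$ satisfy (1) on $\mathbb R^{\rho_1}\times\dots\times\mathbb R^{\rho_N}$, and let $U=\operatorname{diag}(U_j)$ with linear maps $U_j:\mathcal J_j\to\mathbb R^{\rho_j}$. Then $U^T\mathcal A_0U$ satisfies (1) and has rank at most $\sum_j\rho_j$, however large the cones are. This is the form taken by variational inequalities with few variables and many conic constraints.

The method maintains a barrier point and a running average of past barrier points. The average makes Frank–Wolfe steps [8] on the gap, smoothed as in perturbed best-response dynamics [11]. Its progress rests on a quantitative form of the theorem of Cottle, Pang and Venkateswaran [2] that stationary points of the gap are solutions. The barrier point follows a discretized Hessian gradient flow [1], computed by second-order steps of the kind used in [4, 23]. We charge these steps to the decrease of the subproblem objectives, as is done for convex problems in [3]. The main new estimate is that this decrease is $O(1)$ per subproblem on average, although the gap is not convex.

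Section 2 collects background and reduces the dimension. Section 3 describes the algorithm, and Section 4 proves (3).

## 2 Jordan algebras and barriers

We use the trace inner product, for which $\mathcal K$ is self-dual, and write $u\preceq v$ for $v-u\in\mathcal K$. The multiplication operator $L(s)$ is self-adjoint, and it is positive definite exactly when $s\in\operatorname{int}\mathcal K$. For such $s$, the square root $P(s)^{1/2}$ of the quadratic representation is an automorphism of $\mathcal K$ that maps the identity $e$ to $s$ [6]. For interior $x$ and $s$, the elements $P(x)^{1/2}s$ and $P(s)^{1/2}x$ have the same eigenvalues [19, Proposition 21], and these sum to $\langle x,s\rangle$.

Fix $x^0,s^0\in\operatorname{int}\mathcal K$ with $s^0=\mathcal Ax^0+q$, and put

$$\Lambda=1+4\kappa,\qquad f_0=\langle x^0,s^0\rangle,\qquad \chi=\frac{f_0}{\lambda_{\min}(P(x^0)^{1/2}s^0)}\ \ge r .$$

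**Lemma 1** *Every $u\in\mathcal K$ satisfies $u\preceq(\chi/f_0)\langle x^0,u\rangle s^0$ and $u\preceq(\chi/f_0)\langle s^0,u\rangle x^0$.*

**Proof:** The element $w=P(s^0)^{-1/2}u$ lies in $\mathcal K$, so $w\preceq\operatorname{Tr}(w)e$ and $u\preceq\operatorname{Tr}(w)s^0$. Moreover, $\langle x^0,u\rangle=\langle P(s^0)^{1/2}x^0,w\rangle\ge(f_0/\chi)\operatorname{Tr}(w)$. The second claim is symmetric. ∎

A *$\vartheta$-normal barrier* for a regular cone $Y$ is a self-concordant barrier $B$ with $B(ty)=B(y)-\vartheta\log t$ for $t>0$. Necessarily $\vartheta\ge1$. Write $\|d\|_y=B''(y)[d,d]^{1/2}$. For a fixed subspace $V$ and a linear form $\ell$ on it, write

$$\|\ell\|_y^*=\max\{\ell(d):d\in V,\ \|d\|_y\le1\}.$$

**Lemma 2** ([18, Chapter 2], [17, Chapter 5]) *Let $B$ be a $\vartheta$-normal barrier for $Y$, let $y\in\operatorname{int}Y$, and put $t=\|d\|_y$.*

*(i) If $t<1$, then $y+d\in\operatorname{int}Y$ and*

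$$B(y+d)\le B(y)+B'(y)[d]+\frac{t^2}{2(1-t)},\qquad \|B'(y+d)-B'(y)\|_y^*\le\frac t{1-t},\qquad\|\cdot\|^*_{y+d}\le\frac{\|\cdot\|^*_y}{1-t}.$$

*(ii) If $y+d\in\operatorname{int}Y$, then $B(y+d)\ge B(y)+B'(y)[d]+t-\log(1+t)$.*

*(iii) We have $-B'(y)[y]=\|y\|_y^2=\vartheta$ and $\|B'(y)\|_y^*\le\sqrt\vartheta$. For $u\in Y$, we have $\|u\|_y\le-B'(y)[u]$.* ∎

### 2.1 The reduced problem

Let

$$E=\operatorname{range}\mathcal A+\operatorname{range}\mathcal A^T+\mathbb Rq,\qquad m=\dim E\le2\rho+1,\qquad C=E\cap\mathcal K,$$

and let $\Pi$ be the orthogonal projection onto $E$. Since $s^0\in E\cap\operatorname{int}\mathcal K$, the cone $C$ is regular in $E$ and has interior $E\cap\operatorname{int}\mathcal K$. Its dual in $E$ is $C^*=\Pi\mathcal K$, with interior $\Pi(\operatorname{int}\mathcal K)$.

Put $Y=C^*\times C$. For $y=(z,s)$ and $y'=(z',s')$ in $E\times E$, define

$$[y,y']=\langle z,s'\rangle+\langle z',s\rangle,\qquad f(y)=\tfrac12[y,y]=\langle z,s\rangle .$$

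Both expressions are nonnegative on $Y$, and $f'(y)=[y,\cdot\,]$. The algorithm works in the set $\mathcal F$, with direction space $V$, where

$$\mathcal F=\{(z,s)\in\operatorname{int}Y:s=\mathcal Az+q\},\qquad V=\{(d,\mathcal Ad):d\in E\}.$$

We have $\mathcal A\Pi=\mathcal A$, and $\langle x,s\rangle=\langle\Pi x,s\rangle$ for $s\in E$. Hence $(x,s)\mapsto(\Pi x,s)$ maps the strictly feasible pairs onto $\mathcal F$ and preserves the gap. If $(z,s)\in\mathcal F$ and $f(z,s)\le\epsilon$, then every *lift* of $z$, meaning every $x\in\mathcal K$ with $\Pi x=z$, gives an $\epsilon$-solution $(x,s)$. We set $y_0=(z_0,s^0)$ with $z_0=\Pi x^0$.

Let $F$ be a $\nu$-normal barrier for $C$. Its conjugate $F_*(z)=\max_s\{-\langle z,s\rangle-F(s)\}$ is a $\nu$-normal barrier for $C^*$ [18, §2.4]. From now on,

$$B(z,s)=F_*(z)+F(s),\qquad\vartheta=2\nu\ge2 .$$

### 2.2 Three barriers

**(a)** The restriction of $-\log\det$ to $E$ has $\nu=r$.

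**(b)** Every regular cone of dimension $m$ has a normal barrier with $\nu\le m$ [10]. No efficient evaluation of this barrier is claimed here.

**(c)** Let $A_1,\dots,A_m$ be linearly independent symmetric $n\times n$ matrices with trivial common kernel. Suppose that $S=\sum_i\xi_iA_i$ is positive definite for some $\xi$. Put $\bar A_i=S^{-1/2}A_iS^{-1/2}$ and $l=2\lceil\log(2mn)\rceil$. Song and Zhang [20, Theorem 1.1 and (1.8)] prove that a positive multiple of

$$\min_{W\succ0}\Big\{\frac1l\operatorname{tr}\Big[\Big(\sum_{i,j}W_{ij}\bar A_i\bar A_j\Big)^{l}\Big]-\log\det W\Big\}$$

is a self-concordant barrier for $\{\xi:S\succ0\}$ with parameter $O(m\log^2(2mn))$.

Apply this with $S=L(s)$ for $s\in E$. The hypotheses hold because $L(s)e=s$ and $L(s^0)\succ0$. The substitution $W\mapsto t^2W$ shows that the barrier is logarithmically homogeneous. We obtain a normal barrier for $C$ with $\nu=O(m\log^22n)$. On the orthant it is a Lee–Sidford barrier [14].

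## 3 The search directions and the algorithm

Only approximate derivatives are needed. Put $\delta=1/25$. An *evaluation* at $y\in\mathcal F$ returns a linear form $p$ and a symmetric bilinear form $H$ on $V$ such that

$$\|p-B'(y)\|_y^*\le\delta/5,\qquad \|d\|_y^2\le H[d,d]\le2\|d\|_y^2\quad(d\in V).\tag{4}$$

The following procedure seeks an approximately stationary point of $\Psi=Q+B$ on $\mathcal F$, where $Q$ is a quadratic function that need not be convex.

> **Procedure Center**$(\Psi,y)$. Repeat:
>
> 1. Evaluate $p,H$ at $y$. Put $g=Q'(y)+p$ and $|d|=H[d,d]^{1/2}$.
> 2. If $Q''+2H$ is not positive definite on $V$, choose $d\in V$ with $|d|=\delta$, $Q''[d,d]\le-2\delta^2$ and $g(d)\le0$.
> 3. Otherwise solve $(Q''+3H)d=-g$ on $V$. If $|d|\le\delta$, return $y+d$. If not, replace $d$ by $\delta d/|d|$.
> 4. Set $y\leftarrow y+d$.

One pass through this loop is an *iteration*. It uses one evaluation and at most two Cholesky factorizations of order $m$. A failed factorization supplies the direction in step 2.

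The parameters of the main algorithm are

$$h=\frac1{2\sqrt\vartheta},\qquad\gamma=\frac h{8\Lambda},\qquad T=10+3\log(\vartheta\Lambda\chi),\qquad k_0=\lceil T/h\rceil .\tag{5}$$

Note that $h\le1/2$ and $h^2\vartheta=1/4$.

> **Algorithm 1.** *Input:* $\kappa$, $\epsilon$ and the strictly feasible pair $(x^0,s^0)$.
>
> Put $a_0=y_0$, $\eta_0=\vartheta/f_0$ and $c_0=\eta_0[y_0,\cdot\,]+p$, where $p$ is evaluated at $y_0$.
>
> For $k=1,2,\dots$:
>
> 1. If $k\le k_0$, put $\eta_k=\eta_0$ and $c_k=(1-h)^kc_0$. Otherwise put $\eta_k=(1+\gamma)\eta_{k-1}$ and $c_k=0$.
> 2. Compute $y_k=\mathrm{Center}(\Psi_k,y_{k-1})$, where
> $$\Psi_k(y)=\frac{\eta_k}h\,f\big((1-h)a_{k-1}+hy\big)-c_k(y-y_0)+B(y).$$
> 3. Put $a_k=(1-h)a_{k-1}+hy_k$. If $f(a_k)\le\epsilon$, return $a_k$.

The first $k_0$ rounds remove the correction $c_k$, which accounts for the arbitrary start. The later rounds reduce the gap.

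## 4 Analysis

We first derive the consequences of (1) that are needed. We then study a single round, the initial rounds and the later rounds, in that order. The stopping test is ignored until the proof of Theorem 1.

### 4.1 Some basic results

For the orthant, the next lemma is due to Väliaho [21]. The idea of proving it through an operator norm comes from [16].

**Lemma 3** *The adjoint $\mathcal A^T$ satisfies (1) with the same $\kappa$.*

**Proof:** Let $D=\operatorname{diag}(D_j)$ with each $D_j$ self-adjoint and positive definite on $\mathcal J_j$. Then $M=D\mathcal AD$ satisfies (1). Since $4\langle u,v\rangle_+\le\|u+v\|^2$, we get

$$-\langle w,Mw\rangle\le\kappa\|w+Mw\|^2,\quad\text{or equivalently}\quad\|w-Mw\|^2\le\Lambda\|w+Mw\|^2 .$$

So $I+M$ is invertible and $\|(I-M)(I+M)^{-1}\|^2\le\Lambda$. The two factors commute, so taking adjoints shows that the displayed inequalities also hold for $M^T$.

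Fix $u$, and put $v=\mathcal A^Tu$ and $t_j=\langle u^{(j)},v^{(j)}\rangle$. Taking $w=D^{-1}u$ gives

$$-\langle u,v\rangle\le\kappa\sum_j\big(\|D_j^{-1}u^{(j)}\|^2+\|D_jv^{(j)}\|^2+2t_j\big).$$

Choose $D_j^2=\zeta I+u^{(j)}\otimes u^{(j)}/(|t_j|+\zeta)$ with $\zeta>0$. Then $\|D_j^{-1}u^{(j)}\|^2\le|t_j|+\zeta$ and $\|D_jv^{(j)}\|^2\le|t_j|+\zeta\|v^{(j)}\|^2$. Let $\zeta\to0$ and use $2|t_j|+2t_j=4(t_j)_+$. ∎

**Lemma 4** *For all $a,y\in\mathcal F$,*

$$[a,y]\le\Lambda\big(f(a)+f(y)\big),\tag{6}$$

$$\inf_{u\in\mathcal F}[a,u]\le(2-1/\Lambda)f(a).\tag{7}$$

**Proof:** Let $(x,s)$ and $(x',s')$ be feasible pairs that project to $a$ and $y$. In block $j$, the inner product of $x-x'$ and $s-s'$ is at most $\langle x^{(j)},s^{(j)}\rangle+\langle x'^{(j)},s'^{(j)}\rangle$, which is nonnegative. So (1) gives $[a,y]-f(a)-f(y)\le4\kappa(f(a)+f(y))$. This is (6).

The infimum in (7) is the value of the conic program

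$$\inf\{\langle s,x'\rangle+\langle x,\mathcal Ax'+q\rangle:\ x'\in\mathcal K,\ \mathcal Ax'+q\in\mathcal K\},$$

which is strictly feasible and bounded below. By conic duality there is $\hat x\in\mathcal K$ such that $\hat s=s+\mathcal A^T(x-\hat x)\in\mathcal K$ and the value equals $\langle x-\hat x,q\rangle$. Substituting $q=s-\mathcal Ax$ shows that the value is $2f(a)-\Gamma$, where

$$\Gamma=\langle x,\hat s\rangle+\langle\hat x,s\rangle .$$

Apply Lemma 3 to $x-\hat x$, whose image under $\mathcal A^T$ is $\hat s-s$. The product in block $j$ is at most $\langle x^{(j)},\hat s^{(j)}\rangle+\langle\hat x^{(j)},s^{(j)}\rangle$, which is again nonnegative. Hence

$$f(a)-\Gamma\le-\langle x-\hat x,\hat s-s\rangle\le4\kappa\Gamma .$$

Thus $\Gamma\ge f(a)/\Lambda$, which proves (7). ∎

**Lemma 5** *Let $y\in\mathcal F$ and $t=1+f(y)/f_0$. Then*

$$B(y_0)-B(y)\le\vartheta\log(\Lambda\chi t),\qquad \|\cdot\|_y^*\le\vartheta\Lambda\chi t\,\|\cdot\|^*_{y_0}.$$

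**Proof:** Put $R(u)=-B'(y_0)[u]$. The form $-F'(s^0)$ is nonnegative on $C$ and equals $\nu$ at $s^0$. The same holds for $-F_*'(z_0)$ on $C^*$ at $z_0$. Apply Lemma 1 to $s\in C$ and to a lift of $z\in C^*$, projecting the second inequality by $\Pi$. This gives

$$-F'(s^0)[s]\le\frac{\nu\chi}{f_0}\langle z_0,s\rangle,\qquad -F_*'(z_0)[z]\le\frac{\nu\chi}{f_0}\langle z,s^0\rangle .\tag{8}$$

With (6), it follows that $R(y)\le(\nu\chi/f_0)[y_0,y]\le\vartheta\Lambda\chi t$.

For $\alpha=\vartheta/R(y)$, convexity gives $B(y)-\vartheta\log\alpha=B(\alpha y)\ge B(y_0)-\alpha R(y)+\vartheta=B(y_0)$. This proves the first claim.

If $\|d\|_y\le1$, then $y\pm d\in Y$. By Lemma 2(iii), $2\|d\|_{y_0}\le R(y+d)+R(y-d)=2R(y)$. This proves the second claim. ∎

Call $y\in\mathcal F$ *centered* for a linear form $\ell$ if $\|\ell+B'(y)\|_y^*\le1/4$.

**Lemma 6** *If $y$ is centered for $\ell$, then every $u\in\mathcal F$ satisfies*

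$$\ell(u-y)+B(u)-B(y)\ge-1/20,\qquad\ell(y-u)\le2\vartheta .$$

**Proof:** By Lemma 2(ii), the first expression is at least $\min_{t\ge0}\{3t/4-\log(1+t)\}>-1/20$. For the second, put $R=-B'(y)[u]\ge\|u\|_y$. Then $\ell(y-u)\le\vartheta-R+(\sqrt\vartheta+R)/4\le2\vartheta$. ∎

### 4.2 Properties of the centering steps

**Lemma 7** *Suppose that $\Psi$ is bounded below on $\mathcal F$ and $y\in\mathcal F$. Then $\mathrm{Center}(\Psi,y)$ returns $y_+\in\mathcal F$ with $\|\Psi'(y_+)\|^*_{y_+}\le0.23$. With $\Delta=\Psi(y)-\Psi(y_+)$, it takes at most $4+2500\Delta$ iterations. In particular, $\Delta\ge-3/2500$.*

**Proof:** Every step has $\|d\|_y\le|d|\le\delta$, so the iterates remain in $\mathcal F$. By (4), Lemma 2(i) and $\frac15+\frac{25}{48}<\frac34$,

$$\Psi(y+d)-\Psi(y)\le g(d)+\tfrac12Q''[d,d]+\tfrac34\delta^2 .$$

In step 2, the first two terms sum to at most $-\delta^2$. In step 3, whether or not $d$ is shortened, $g(d)\le-(Q''+3H)[d,d]$. Their sum is then at most $-\frac12Q''[d,d]-3|d|^2\le-2|d|^2$.

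So every iteration except the last lowers $\Psi$ by at least $\delta^2/4=1/2500$, and the last raises it by at most $3/2500$. This proves termination and the count.

In the last iteration, $\Psi'(y+d)=-3Hd+B'(y+d)-p$ on $V$, and $\|Hd\|_y^*\le\sqrt2\,\delta$. Lemma 2(i) yields

$$\|\Psi'(y+d)\|^*_{y+d}\le\frac1{1-\delta}\Big(3\sqrt2\,\delta+\frac\delta5+\frac\delta{1-\delta}\Big)<0.23 .\qquad∎$$

For the rounds of Algorithm 1, put

$$\Delta_k=\Psi_k(y_{k-1})-\Psi_k(y_k),\qquad\beta_k=(1-h)\eta_k/\eta_{k-1}\in(0,1).$$

Let $\ell_k=\eta_k[a_k,\cdot\,]-c_k$ for $k<k_0$, and let $\ell_k=\eta_k[a_k,\cdot\,]$ for $k\ge k_0$. By (4), $y_0$ is centered for $\ell_0=-p$.

**Lemma 8** *Suppose that $y_{k-1}$ is centered for $\ell_{k-1}$. Then round $k$ terminates, and*

$$\Delta_k\le h\eta_k\big(f(y_{k-1})-f(y_k)\big)+(1-\beta_k)\big(B(y_{k-1})-B(y_k)\big)+1/20 .\tag{9}$$

*If $k\ne k_0$, then $y_k$ is centered for $\ell_k$.*

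**Proof:** Expanding the quadratic term gives, up to a constant,

$$\Psi_k(y)=\big\{h\eta_kf(y)+(1-\beta_k)B(y)\big\}+\beta_k\big\{\ell_{k-1}(y-y_{k-1})+B(y)\big\}.\tag{10}$$

The first bracket is bounded below by Lemma 5. By Lemma 6, the second is never more than $1/20$ below its value at $y_{k-1}$. So Lemma 7 applies and (9) follows. The last claim holds because $\Psi_k'(y_k)=\eta_k[a_k,\cdot\,]-c_k+B'(y_k)$. ∎

### 4.3 The initial rounds

**Lemma 9** *The first $k_0$ rounds take at most $2504k_0$ iterations. The point $y_{k_0}$ is centered for $\ell_{k_0}$, and*

$$f(y_{k_0})\le2Tf_0,\qquad f(a_{k_0})\le2\Lambda Tf_0,\qquad B(y_{k_0})\le B(y_0)+\vartheta T .$$

**Proof:** Put $\Phi=\eta_0f+B$ and $t_k=1+f(y_k)/f_0$. For $k\le k_0$, Lemma 8 applies inductively with $\beta_k=1-h$. Summing (9) gives

$$\sum_{i\le k}\Delta_i\le h\big(\Phi(y_0)-\Phi(y_k)\big)+k/20 .\tag{11}$$

Lemma 5 and $\log t\le t/2$ give

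$$\Phi(y_0)-\Phi(y_k)\le\vartheta\big(2+\log(\Lambda\chi)-t_k/2\big).\tag{12}$$

Hence $\sum_{i\le k_0}\Delta_i\le h\vartheta T+k_0/20\le k_0$, and Lemma 7 gives the iteration count.

Since $\Delta_i\ge-3/2500$, inequality (11) also gives

$$\Phi(y_k)-\Phi(y_0)\le\frac k{16h}=\frac{\vartheta hk}4\le\frac{\vartheta(T+1)}4 .$$

As $\eta_0f(y_0)=\vartheta$ and $f\ge0$, the bound on $B(y_{k_0})$ follows. Combining the last display with (12) gives $t_k\le4+2\log(\Lambda\chi)+(T+1)/2\le2T$. The point $a_{k_0}$ is a convex combination of $y_0,\dots,y_{k_0}$, so (6) gives $f(a_{k_0})\le\Lambda\max_{k\le k_0}f(y_k)\le2\Lambda Tf_0$.

It remains to remove the correction. The form $[y_0,\cdot\,]$ is nonnegative on $Y$, so its dual norm at $y_0$ is at most $[y_0,y_0]=2f_0$. Therefore $\|c_0\|^*_{y_0}\le2\vartheta+\sqrt\vartheta+\delta/5\le3\vartheta$. By Lemma 5,

$$\|c_{k_0}\|^*_{y_{k_0}}\le6\vartheta^2\Lambda\chi\,Te^{-T}\le48e^{-10}<0.02,$$

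where we used $e^T=e^{10}(\vartheta\Lambda\chi)^3$ and $T\le8\vartheta\Lambda\chi$. Adding the bound $0.23$ from Lemma 7 shows that $y_{k_0}$ is centered for $\ell_{k_0}$. ∎

Lemmas 8 and 9 show that all rounds terminate and that every $y_k$ is centered for $\ell_k$.

### 4.4 The effect of the parameters $h$ and $\gamma$

Put $\beta=(1-h)(1+\gamma)$, so that $h-\gamma\le1-\beta\le h$. For $j\ge0$ and $k=k_0+j$, define

$$G_j=\eta_kf(a_k),\qquad\pi_j=\eta_k[a_k,y_k],\qquad w_j=h\eta_kf(y_k),\qquad B_j=B(y_k).$$

The first three quantities are nonnegative. Lemma 9 gives $G_0\le2\Lambda\vartheta T$ and $w_0\le2h\vartheta T$.

**Lemma 10** *Relations (13)–(15) hold for $j\ge1$, and (16) holds for $j\ge0$:*

$$G_j-\beta(1-h)G_{j-1}=h(\pi_j-w_j),\tag{13}$$

$$\Delta_{k_0+j}=\beta\pi_{j-1}-\pi_j+(1+\gamma)w_{j-1}+w_j+B_{j-1}-B_j,\tag{14}$$

$$2w_j\le\pi_j-\beta\pi_{j-1}-\beta(B_{j-1}-B_j)+1/20,\tag{15}$$

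$$\pi_j\le(2-1/\Lambda)G_j+2\vartheta .\tag{16}$$

**Proof:** Applying $\eta_kf$ to the identity $(1-h)a_{k-1}=a_k-hy_k$ gives (13). Pairing the same identity with $\eta_ky_k$ gives

$$\beta\eta_{k-1}[a_{k-1},y_k]=\pi_j-2w_j .$$

Substituting this in (10) gives (14). Substituting it in the first inequality of Lemma 6, with $y=y_{k-1}$ and $u=y_k$, gives (15). The second inequality of Lemma 6 at $y_k$, together with (7), gives (16). ∎

For an integer $M\ge1$, let $S_G,S_\pi,S_w,S_\Delta$ be the sums of $G_j,\pi_j,w_j,\Delta_{k_0+j}$ over $1\le j\le M$. Put $b=B_0-B_M$. The next lemma shows that, on average, the gap of $a_k$ keeps pace with $1/\eta_k$.

**Lemma 11** *If $M\ge2T/\gamma$, then $b\le2\vartheta T+w_M$ and $S_G\le8\Lambda\vartheta M$.*

**Proof:** The hypothesis means $\Lambda T\le hM/16$. It also gives $(1+\gamma)^M\ge e^T\ge1/h$, so $\eta_0f(y_{k_0+M})\le w_M$. Lemmas 5 and 9, with $\log t\le t-1$, now give

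$$b\le\vartheta T+\vartheta\log(\Lambda\chi)+\eta_0f(y_{k_0+M})\le2\vartheta T+w_M .$$

Summing (14) gives

$$S_\Delta=(2+\gamma)S_w-(1-\beta)S_\pi+\beta(\pi_0-\pi_M)+(1+\gamma)(w_0-w_M)+b .$$

Here $S_\Delta\ge-M/500$ by Lemma 7. By (16) and the bounds on $G_0$ and $w_0$, we have $\pi_0+2w_0+2\vartheta T\le9\Lambda\vartheta T$. Therefore

$$(1-\beta)S_\pi\le(2+\gamma)S_w+9\Lambda\vartheta T+M/500\le(2+\gamma)S_w+\vartheta M/2 .$$

Since $1+\gamma+\beta=(1+\gamma)(2-h)$, this implies

$$S_\pi-S_w\le(2-h)\frac{1+\gamma}{2+\gamma}S_\pi+\frac{\vartheta M}2 .\tag{17}$$

Next sum (13), and use $1-\beta(1-h)\ge h(2-h)-\gamma$ and $G_0\le h\vartheta M/8$. This gives

$$\big(h(2-h)-\gamma\big)S_G\le h(S_\pi-S_w)+h\vartheta M/8 .$$

Insert (17), divide by $h(2-h)\ge h$, and use $\frac{1+\gamma}{2+\gamma}\le\frac12(1+\frac\gamma2)$. With (16) we obtain

$$\Big(1-\frac\gamma h\Big)S_G\le\Big(1+\frac\gamma2\Big)\frac{S_\pi}2+\frac58\vartheta M\le\Big(1-\frac1{2\Lambda}+\frac\gamma2\Big)S_G+2\vartheta M .$$

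By (5), $\gamma/h+\gamma/2\le1/(4\Lambda)$. Hence $S_G/(4\Lambda)\le2\vartheta M$. ∎

A single round may be expensive, but the average cost of a round is bounded by an absolute constant.

**Lemma 12** *If $M\ge2T/\gamma$ and $G_M\le16\Lambda\vartheta$, then $S_\Delta\le M$.*

**Proof:** Lemma 11 and (16) give $S_\pi\le18\Lambda\vartheta M$, and (16) gives $\pi_M\le34\Lambda\vartheta$. Summing (9) and (15) gives, respectively,

$$S_\Delta\le\gamma S_w+(1+\gamma)(w_0-w_M)+(1-\beta)b+M/20,$$

$$2S_w\le hS_\pi+\pi_M-\beta b+M/20 .$$

Substitute the second inequality in the first. The coefficient of $b$ becomes $1-\beta-\gamma\beta/2$, which lies in $[0,h]$. By Lemma 11, that term is at most $2h\vartheta T+w_M$. Consequently,

$$S_\Delta\le\frac{\gamma h}2S_\pi+\frac\gamma2\pi_M+2w_0+2h\vartheta T+\frac M{10}\le\frac98h^2\vartheta M+7h\vartheta T+\frac M{10}.$$

Finally, $h^2\vartheta=1/4$ and $h\vartheta T=T/(4h)\le M/64$. ∎

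### 4.5 Complexity bound

**Theorem 1** *Let $\mathcal A$ have the Cartesian $P_*(\kappa)$-property, let $(x^0,s^0)$ be strictly feasible, and let $0<\epsilon\le f_0=\langle x^0,s^0\rangle$. Let $F$ be any $\nu$-normal barrier for $C$, with evaluations as in (4). Then Algorithm 1 stops after*

$$O\Big((1+\kappa)\sqrt\nu\,\log\frac{2(1+\kappa)\,\nu\,\chi f_0}{\epsilon}\Big)$$

*iterations, with an absolute implied constant. It returns $(z,s)\in\mathcal F$ such that $(x,s)$ is an $\epsilon$-solution for every lift $x$ of $z$.*

**Proof:** Put $M_0=\lceil(2/\gamma)(T+\log(f_0/\epsilon))\rceil$. Lemma 11, applied with $2M_0$, gives $\sum_{j=1}^{2M_0}G_j\le16\Lambda\vartheta M_0$. So some $M$ with $M_0<M\le2M_0$ has $G_M\le16\Lambda\vartheta$. For this $M$,

$$f(a_{k_0+M})\le16\Lambda f_0(1+\gamma)^{-M}\le16\Lambda e^{-T}\epsilon\le\epsilon .$$

The algorithm therefore stops by round $k_0+M$. By Lemmas 7, 9 and 12, these rounds contain at most $2504(k_0+2M_0)$ iterations. Substituting (5) gives the bound. The statement about lifts was shown in §2.1. ∎

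**Corollary 1** *Assume, as in [12], that the start is strictly feasible and that its Nesterov–Todd scaled point $v$ at $\mu^0$ satisfies $\|e-v\|_F\le1/(1+\sqrt{3+4\kappa})$. Let $\epsilon\le\mu^0/(2+\kappa)$. With the better of barriers (a) and (b), the gap is reduced to $\epsilon$ in*

$$O\Big((1+\kappa)\sqrt{\min\{r,\,2\rho+1\}}\ \log\frac{r\mu^0}\epsilon\Big)$$

*iterations. With the better of the explicit barriers (a) and (c), the same holds with $(\rho+1)\log^22n$ in place of $2\rho+1$.*

**Proof:** The eigenvalues of $P(x^0)^{1/2}s^0$ are $\mu^0\lambda_i(v)^2$, and they lie in $[0.4\mu^0,2\mu^0]$. Hence $f_0\le2r\mu^0$ and $\chi\le5r$. If $f_0\le\epsilon$, no iteration is needed. Otherwise apply Theorem 1, using $\nu\le r$ and $r\mu^0/\epsilon\ge(2+\kappa)r$. ∎

**Remark 1 (the conjugate barrier).** A formula for $F_*$ is not required. The point $\hat s(z)=-F_*'(z)$ minimizes $\langle z,\cdot\rangle+F$, and $F_*''(z)=F''(\hat s(z))^{-1}$. Consecutive values of $z$ are at local distance at most $\delta$. So $O(1)$ Newton steps on this function per iteration maintain the constant accuracy required in (4).

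To obtain the first value, start at $\tilde z=-F'(s^0)$, where $\hat s(\tilde z)=s^0$. Follow $z(t)=\tilde z+tz_0$ from $t_1=\delta/f_0$ to $t_2=\nu^2\chi/(\delta f_0)$. By Lemma 2(iii) and (8), $z(t_1)$ is within local distance $\delta$ of $\tilde z$, and $z(t_2)/t_2$ is within $\delta$ of $z_0$. The function $\phi(t)=F_*(z(t))$ satisfies $0\le-t\phi'(t)\le\nu$, so integration by parts gives

$$\int_{t_1}^{t_2}t\phi''(t)\,dt\le\nu\big(1+\log(t_2/t_1)\big).$$

By the Cauchy–Schwarz inequality, the segment has local length $O(\sqrt\nu\log(2\nu\chi))$. The cost of following it is therefore within the bound of Theorem 1.

**Remark 2 (recovering $x$).** For barriers (a) and (c), one exact evaluation at the final point gives a lift, because $z=-F'(\hat s(z))$. For (a), take $x=\hat s(z)^{-1}$. For (c), formula (1.11) of [20] gives $-F'(\hat s)[u]=\operatorname{tr}(XL(u))$ for $u\in E$, with an explicit matrix $X\succ0$. The right-hand side is defined on all of $\mathcal J$ and is nonnegative on $\mathcal K$. It thus equals $\langle x,u\rangle$ for some $x\in\mathcal K$, and $\Pi x=z$.

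## 5 Conclusion

From a strictly feasible start, the Cartesian $P_*(\kappa)$-SCLCP can be solved at the rate of $O((1+\kappa)\sqrt\nu)$ iterations per digit with any $\nu$-normal barrier for the reduced cone. Block separability of the barrier is unnecessary. The square-root-of-rank bounds of convex optimization therefore extend to every $\kappa$ and every symmetric cone. We do not know whether the factor $1+\kappa$ can at the same time be lowered to $\sqrt{1+\kappa}$.
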